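\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hearts}{\heartsuit}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Req}{\mathsf{Req}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\Exp}{\textsc{Exptime}}
\newcommand{\TwoExp}{\textsc{2Exptime}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\one}{\mathit{one}}
\newcommand{\none}{\mathit{none}}

\title{Semantically Monotone Fixpoints\\ in the Coalgebraic $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

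\begin{document}
\maketitle

\begin{abstract}
Modal fixpoint logics require modal operators to be monotone and bound
variables to occur positively. Their semantics needs only that the body of
every fixpoint formula is monotone in every model. We determine the cost of
working with this weaker condition. For every coalgebraic modal logic whose
one-step satisfiability problem is decidable in exponential time, both the
condition itself and satisfiability of the formulas that meet it are decidable
in \TwoExp. Operators need not be monotone and formulas need not be guarded.
For the modal, the graded and the probabilistic $\mu$-calculus, both problems
are \TwoExp-complete. Over Kripke models, every formula that meets the
condition has a positive equivalent of doubly exponential closure size, and a
doubly exponential blow-up cannot be avoided.
\end{abstract}

\section{Introduction}

The formula $\mu p.A$ has a meaning as soon as $A$ defines a monotone function
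of $p$. The modal $\mu$-calculus \cite{Kozen} asks for more, namely that $p$
occurs only positively in $A$. The coalgebraic $\mu$-calculus of C\^irstea,
Kupke and Pattinson \cite{CKP}, which covers graded, probabilistic and many
other modalities at once, asks in addition that every single modal operator is
monotone. Its \Exp{} decision procedure depends on both restrictions. They
allow a player to under-approximate the truth set of every subformula, and they
allow least fixpoints to be checked by following one formula at a time along a
path.

Neither technique applies when a body is monotone only as a whole. Such a body
may contain inner fixpoints that grow and shrink as the outer iteration
proceeds. Over Kripke models this adds no expressive power, since every
monotone $\mu$-calculus formula has a positive equivalent \cite{DH}. But the
translation passes through an exponential automaton construction, and applying
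it to one fixpoint after another gives only a tower of exponentials. To our
knowledge, no elementary bound was known, either for the translation or for
satisfiability.

We call a formula \emph{admissible} if the bodies of all its fixpoint
subformulas are monotone in all models. Our main results are the following.
\begin{enumerate}
\item In every coalgebraic modal logic, monotone or not, a satisfiable
admissible formula has a model of doubly exponential size
(Theorem~\ref{thm:game}). If one-step satisfiability is decidable in
exponential time, then admissibility, and satisfiability of admissible
formulas, are in \TwoExp{} (Theorem~\ref{thm:upper}).
\item For the modal, the graded and the probabilistic $\mu$-calculus, both
problems are \TwoExp-hard and doubly exponential models are necessary
(Theorem~\ref{thm:hard}).
\item Over Kripke models, admissible formulas have positive equivalents of
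doubly exponential closure size, and some of them need doubly exponential
closure size (Theorems~\ref{thm:translate} and~\ref{thm:succinct}).
\end{enumerate}
Over Kripke models, giving up positivity therefore gains two exponentials in
succinctness and costs one in complexity. In particular, the upper bound cannot
be obtained by applying the \Exp{} bound to an equivalent positive formula.

We start by constructing certificates for the truth values of \emph{all}
subformulas in a tree model. Since they certify falsity as well as truth,
negation costs nothing. A certificate for a least fixpoint contains
certificates for its body at the stages of the fixpoint iteration. The main
point is that a stage can be abandoned at a node as soon as an earlier stage
gives the same truth values there. The number of stages kept at a node is then
bounded in terms of the formula, however large the certificates for the body
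are. We turn the existence of certificates into a parity game, and this is the
only step that uses determinisation. For the lower bounds, we show that
admissible formulas can simulate Boolean quantifiers. For succinctness, we also
show that a positive formula for a certain recursive property has to contain a
small monotone circuit for the function used in the recursion.

\textbf{Related Work.}
Least fixpoints of monotone first-order formulas were studied by Gurevich and
Shelah \cite{GS}. The Lyndon theorem for the modal $\mu$-calculus is due to
D'Agostino and Hollenberg \cite{DH}; see \cite{FV} for effective versions and
\cite{EV} for coalgebraic logics that have a disjunctive basis. These results
concern a single monotone formula whose own fixpoints are positive. If
monotonicity is dropped altogether in favour of inflationary iteration, modal
satisfiability becomes undecidable \cite{DGK}. Our simulation of quantifiers
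follows the idea of the \textsc{Pspace}-hardness proof for model checking in
that paper, with the new requirement that all bodies be monotone.

The framework, and the use of a parity automaton that watches for bad traces,
are taken from \cite{CKP}. In place of tractable tableau rules we use one-step
satisfiability, following \cite{KPS,HS}, and we solve the resulting game in the
way Hausmann and Schr\"oder \cite{HS} do for positive, possibly unguarded
formulas. Ordinal stages go back to \cite{SE}, and merging copies according to
an order is familiar from \cite{Safra}. Our copies are merged when their truth
values agree, even if their automaton states differ. The succinctness proof
plays two strategies against each other in the manner of Karchmer and Wigderson
\cite{KW}, and uses the monotone circuit lower bound of \cite{GKRS}.

\section{The Coalgebraic $\mu$-Calculus with Monotone Bodies}

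We fix a set $\Lambda$ of modal operators with finite arities and a countably
infinite set of variables. Formulas are given by
\[
A,B ::= p \mid \top \mid \neg A \mid A\land B \mid
\hearts(A_1,\dots,A_k) \mid \mu p.A,
\]
with no restriction on the occurrences of $p$. The other Boolean connectives
are abbreviations, and so is $\nu p.A=\neg\mu p.\neg A[p:=\neg p]$.
Substitution renames bound variables to avoid capture. The \emph{size} of a
formula is its length, with numbers in modal operators written in binary. A
formula is \emph{positive} if an even number of negations lies between every
bound occurrence of a variable and its binder.

A \emph{$\Lambda$-structure} is an endofunctor $T$ on sets together with maps
$\sem{\hearts}_X:\Pow(X)^k\to\Pow(TX)$, for all $k$-ary $\hearts\in\Lambda$,
that are natural: for $f:X\to Y$,
\[
(Tf)^{-1}\sem{\hearts}_Y(U_1,\dots,U_k)
=\sem{\hearts}_X(f^{-1}U_1,\dots,f^{-1}U_k).
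\]
We do not assume that these maps are monotone. A \emph{model} $(X,\gamma,h)$
consists of a coalgebra $\gamma:X\to TX$ and a valuation $h$, which assigns a
subset of $X$ to every variable. A \emph{morphism}
$f:(X,\gamma,h)\to(X',\gamma',h')$ is a map with
$Tf\circ\gamma=\gamma'\circ f$ and $h=f^{-1}\circ h'$.

\begin{defi}
\emph{Admissible} formulas and their truth sets $\sem{A}_h$ in a model
$(X,\gamma,h)$ are defined by simultaneous induction. Variables are admissible,
with $\sem{p}_h=h(p)$. Boolean connectives and modal operators preserve
admissibility. The former have their usual meaning, and
\[
\sem{\hearts(A_1,\dots,A_k)}_h=
\gamma^{-1}\sem{\hearts}_X(\sem{A_1}_h,\dots,\sem{A_k}_h).
\]
An admissible formula $A$ is \emph{monotone in $p$} if the map
$U\mapsto\sem{A}_{h[p:=U]}$ is monotone in every model. In this case $\mu p.A$
is admissible, and $\sem{\mu p.A}_h$ is the least fixpoint of that map.
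\end{defi}

\begin{exa}\label{exa:logics}
\begin{enumerate}
\item For $T=\Pow$ and $\sem{\Diamond}_X(U)=\{V\mid V\cap U\neq\emptyset\}$ we
obtain Kripke models. We write $\Box=\neg\Diamond\neg$,
$\AG A=\nu z.(A\land\Box z)$ with $z$ fresh, and $\EF A=\neg\AG\neg A$. All
positive formulas are admissible. Moreover, $\AG p\land C$ is monotone in $p$
for every admissible $C$, because it is equivalent to
$\AG p\land C[p:=\top]$.
\item The graded $\mu$-calculus is interpreted over the functor of finitely
supported multisets. It has the operators ``in more than $k$ successors'',
counted with multiplicity.
\item The probabilistic $\mu$-calculus is interpreted over the functor of
finitely supported probability distributions. It has the operators ``with
probability at least $r$'', for rational $r$.
\item Presburger modal logic \cite{KPS} has non-monotone operators such as ``in
exactly $k$ successors'' and ``in an even number of successors''. Admissible
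formulas may apply them to bound variables.
\end{enumerate}
\end{exa}

\begin{lem}\label{lem:basic}
Let $A$ and $C$ be admissible.
\begin{enumerate}
\item $A[p:=C]$ is admissible, and
$\sem{A[p:=C]}_h=\sem{A}_{h[p:=\sem{C}_h]}$.
\item For every morphism $f$ as above, $\sem{A}_h=f^{-1}\sem{A}_{h'}$.
\item $A$ is monotone in $p$ iff $A[p:=p\land q]\land\neg A$ is unsatisfiable,
where $q$ is fresh.
\end{enumerate}
\end{lem}
\begin{proof}
Items 1 and 2 follow by induction on $A$. In item 1, a variable bound in $A$ is
not free in $C$. So the map defined by a body after substitution is the map
defined by the original body under another valuation, and is monotone. In the
fixpoint case of item 2, $f^{-1}$ commutes with the maps defined by the body
and with unions, and hence with all ordinal approximants. Item 3 follows from
item 1.
\end{proof}

A \emph{tree model} is given by a non-empty set $D$, a map $t:D^*\to TD$ and a
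valuation $h$ on $D^*$. Its coalgebra structure is
$\gamma(v)=T(d\mapsto vd)(t(v))$. By naturality, $\hearts(A_1,\dots,A_k)$ holds
at $v$ iff $t(v)\in\sem{\hearts}_D(D_1,\dots,D_k)$, where
$D_i=\{d\mid vd\in\sem{A_i}_h\}$. The map $w\mapsto vw$ is a morphism from the
subtree at $v$ to the whole tree. Hence truth at $v$ depends only on the
restrictions of $t$ and $h$ to $vD^*$, a fact that we call \emph{locality}.

Every model $(X,\gamma,h)$ can be \emph{unravelled} at a state $x$. Take $D=X$,
let $f(v)$ be the last letter of the word $xv$, and use $t=\gamma\circ f$ and
the valuation $f^{-1}\circ h$. Then $f$ is a morphism that maps the root
$\epsilon$ to $x$.

\section{Certificates for Fixpoint Formulas}

In this section and the next, all formulas are admissible. By renaming
variables and deleting vacuous binders, we assume that no variable is bound
twice or is both free and bound, and that every bound variable occurs in the
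body of its binder.

Let $\Sub(A)$ be the set of subformulas of $A$. The elements of
$\Theta_A=\Pow(\Sub(A))$ are called \emph{types}. Given a valuation $h$, let
$h_A$ arise from $h$ by interpreting each bound variable of $A$, from the
outside in, as the truth set of the formula that binds it. The type of a node
is
\[
\tp^h_A(v)=\{C\in\Sub(A)\mid v\in\sem{C}_{h_A}\}.
\]
Locality also holds for types. If $B$ is an immediate subformula of $A$, then
$\tp^h_A(v)\cap\Sub(B)$ equals $\tp_B^{h[p:=\sem{A}_h]}(v)$ if $A=\mu p.B$, and
$\tp^h_B(v)$ otherwise.

Since we want to abandon certificates, we need them on parts of a tree, with
the types at the edge of that part taken on trust. A \emph{region} is a
non-empty connected set $I$ of nodes of $D^*$. Its \emph{root} is its shortest
element, and its \emph{boundary} is
$\partial I=\{vd\mid v\in I,\ d\in D\}\setminus I$. The subtree at the root is
the disjoint union of $I$ and the subtrees $wD^*$ for $w\in\partial I$.

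\begin{defi}
A \emph{scheme} for $A$ consists of
\begin{itemize}
\item a finite set $Q$ of \emph{states} and a map $\tp:Q\to\Theta_A$, which we
extend by the identity to the disjoint union $Q^+=Q\sqcup\Theta_A$;
\item a set $E\subseteq Q\times Q$ of \emph{edges}, where we write
$E[q]=\{q'\mid(q,q')\in E\}$;
\item for each $q\in Q$, a finite set $\Req(q)$ of \emph{requirements}
$\hearts(P_1,\dots,P_k)$ or $\neg\hearts(P_1,\dots,P_k)$, where $\hearts$
occurs in $A$ and $P_i\subseteq Q^+$;
\item a finite set $Z$ of \emph{tokens} and, for each edge, a relation
$\Tr(q,q')\subseteq Z\times Z$, some of whose pairs are \emph{marked}.
\end{itemize}
Its \emph{weight} is the maximum of $\log_2|Q^+|$, $|Z|$ and all $|\Req(q)|$.
\end{defi}

\begin{defi}
A \emph{run} on a region $I$ of a tree model is a map
$r:I\cup\partial I\to Q^+$ that sends $I$ to $Q$ and $\partial I$ to
$\Theta_A$, such that:
\begin{itemize}
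\item[(R1)] $(r(v),r(vd))\in E$ whenever $v,vd\in I$.
\item[(R2)] Let $v\in I$. For a requirement $\hearts(P_1,\dots,P_k)$ of $r(v)$
we have $t(v)\in\sem{\hearts}_D(D_1,\dots,D_k)$, where
$D_i=\{d\mid r(vd)\in P_i\}$. For a negated requirement, this membership fails.
\item[(R3)] There is no \emph{bad trace}. A bad trace consists of an infinite
path $v_0,v_1,\dots$ in $I$, starting anywhere, and tokens $z_0,z_1,\dots$ such
that $(z_i,z_{i+1})\in\Tr(r(v_i),r(v_{i+1}))$ for all $i$, with infinitely many
of these pairs marked.
\end{itemize}
The run \emph{fits} a valuation $h$ if $r(w)=\tp_A^h(w)$ for all
$w\in\partial I$ and, for all $v\in I$ and all free variables $p$ of $A$, we
have $p\in\tp(r(v))$ iff $v\in h(p)$. It is \emph{correct} for $h$ if
$\tp(r(v))=\tp_A^h(v)$ for all $v\in I\cup\partial I$. A scheme is \emph{sound}
if every run that fits a valuation is correct for it. It is \emph{complete} if
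every region of every tree model carries a correct run.
\end{defi}

We build sound and complete schemes by induction on subformulas of a fixed
formula of size $n$. If $\pi$ is a partial map into $Q^+$, then
$\pi^{-1}\Req(q)$ denotes the result of replacing every set $P_i$ in $\Req(q)$
by $\pi^{-1}P_i$.

\begin{lem}\label{lem:product}
Suppose that $A$ is not a fixpoint formula, and that its immediate subformulas
$B_1,\dots,B_k$, where $k\ge0$, have sound and complete schemes of weights
$w_1,\dots,w_k$. Then $A$ has a sound and complete scheme of weight at most
$n+1+\sum_iw_i$.
\end{lem}
\begin{proof}
A state is a tuple $(\theta,q_1,\dots,q_k)$ of type $\theta$, where $q_i$ is a
state for $B_i$ of type $\theta\cap\Sub(B_i)$. If the main connective of $A$ is
Boolean, we require that $\theta$ obeys its truth table at $A$. Let $\pi_i$ map
such a state to $q_i$, and a type $\theta$ to $\theta\cap\Sub(B_i)$. Edges are
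defined componentwise, and tokens and trace relations by disjoint union. The
requirements are those in the sets $\pi_i^{-1}\Req(q_i)$. If
$A=\hearts(B_1,\dots,B_k)$, we add $\hearts(P_1,\dots,P_k)$ when $A\in\theta$
and its negation otherwise, where $P_i=\{q'\in Q^+\mid B_i\in\tp(q')\}$.

If a run $r$ fits $h$, then every $\pi_i\circ r$ is a run that fits $h$, and is
therefore correct. The truth value that $r$ assigns to $A$ is then correct by
the truth table, by the added requirement or, for a variable, because $r$ fits
$h$. Conversely, the true types together with correct runs for the $B_i$ form a
correct run for $A$. The bound on the weight is immediate.
\end{proof}

For a fixpoint formula we run several copies of the scheme for its body. One
copy checks that the claimed truth set is a fixpoint. The others stand for
stages of the iteration, in increasing order, and check that it is the least
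one.

\begin{defi}\label{def:fix}
Let $A=\mu p.B$, let a scheme for $B$ be given, with components
$Q_B,E_B,\dots$, and put $N=|\Theta_B|$. A state for $A$ is a non-empty list of
at most $2N+1$ \emph{entries} from $Q_B^+$, some of which are flagged as
\emph{inherited}. An entry is \emph{live} if it belongs to $Q_B$. The last
entry is the \emph{main} entry. We require:
\begin{itemize}
\item[(S1)] The main entry is live, and its type contains $p$ iff it contains
$B$.
\item[(S2)] The types of all entries contain the same free variables of $A$.
\item[(S3)] If an entry is not live, then some earlier entry has the same type.
\item[(S4)] If the type of an entry contains $p$, then the type of some earlier
entry contains $B$.
\end{itemize}
The type of the state is that of its main entry, with $A$ added if it contains
$B$.

Let $q=(e_1,e_2,\dots)$ and $q'=(e'_1,e'_2,\dots)$ be states. Then $(q,q')$ is
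an edge if there is an order-preserving bijection $i\mapsto i'$ from the live
indices of $q$ to the inherited indices of $q'$ that sends the main index to
the main index, such that $(e_i,e'_{i'})\in E_B$ whenever $e'_{i'}$ is live.
For a live index $i$, let $\pi_{q,i}$ map $q'\in E[q]$ to $e'_{i'}$ and
$\theta\in\Theta_A$ to $\theta\cap\Sub(B)$. We put
\[
\Req(q)=\bigcup_{i\text{ live}}\pi_{q,i}^{-1}\Req_B(e_i).
\]
The tokens are the indices $i\le2N+1$ and the pairs $(i,z)$ with $z\in Z_B$.
For every live index $i$ of $q$, the relation $\Tr(q,q')$ contains
\begin{itemize}
\item the pairs $(i,j)$ with $j\le i'$, marked iff $j<i'$;
\item if $e'_{i'}$ is live, the pairs $((i,z),(i',z'))$ with
$(z,z')\in\Tr_B(e_i,e'_{i'})$, marked iff $(z,z')$ is.
\end{itemize}
\end{defi}

In the next two proofs, a valuation $h$ is given, and we write
\[
\Phi(Y)=\sem{B}_{h[p:=Y]},\qquad U=\sem{A}_h,\qquad
\theta^Y(v)=\tp_B^{h[p:=Y]}(v).
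\]
By locality, we may assume that the region $I$ under consideration has root
$\epsilon$.

\begin{lem}\label{lem:sound}
If the scheme for $B$ is sound, then so is the scheme for $\mu p.B$.
\end{lem}
\begin{proof}
Let $r$ be a run on $I$ that fits $h$. A live entry of $r(v)$ can be followed
from node to child along the bijections $i\mapsto i'$, for as long as we stay
in $I$ and the entry stays live. This determines a region $J\subseteq I$ with
root $v$. The entries met on $J$, together with the values of the maps
$\pi_{q,i}$ on $\partial J$, form a run of the scheme for $B$. Indeed, (R1)
holds by the definition of edges, (R2) by that of $\Req$, and (R3) because of
the tokens $(i,z)$. We call this run the \emph{thread} of the entry.

Let $X=(U\setminus I)\cup\{v\in I\mid p\in\tp(r(v))\}$. The thread of the main
entry at the root is a run on $I$. It fits $h[p:=X]$, because
$\theta^X=\theta^U$ outside $I$. It is therefore correct for $h[p:=X]$. By
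(S1), $\Phi(X)$ and $X$ agree on $I$, and outside $I$ both agree with $U$. So
$X$ is a fixpoint and $U\subseteq X$. If we show $X\subseteq U$, then
correctness of this thread gives correctness of $r$. For this it suffices to
apply the following claim to the main entries.
\begin{quote}
$(*)$ For every $v\in I$ and every index $i$ of $r(v)$, there is $Y\subseteq U$
such that the $i$-th entry of $r(v)$ has type $\theta^Y(v)$.
\end{quote}

Write $(w,j)\prec(v,i)$ if $w=v$ and $j<i$, or if $i$ is live and its thread
arrives at $w\in I$ in an entry, live or not, of index greater than $j$. This
relation is well-founded. An infinite descending sequence makes only finitely
many steps at any one node, so it follows an infinite path. Taking at each node
of the path the last index visited there would give a bad trace.

We prove $(*)$ by induction along $\prec$. If the entry is not live, use (S3)
and the induction hypothesis. Otherwise let $r'$ be its thread, on the region
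$J$.

First, suppose that $w\in J$ and $p\in\tp(r'(w))$. By (S4) and the induction
hypothesis, $B\in\theta^{Y'}(w)$ for some $Y'\subseteq U$. Since $\Phi$ is
monotone, $w\in\Phi(Y')\subseteq\Phi(U)=U$.

Second, for each $w\in\partial J$ there is $Y_w\subseteq U$ with
$r'(w)=\theta^{Y_w}(w)$. If $w\in\partial I$, take $Y_w=U$. If $w\in I$, then
$r'(w)$ is an entry of $r(w)$ that is not live, and we use (S3) and the
induction hypothesis.

It follows that
\[
Y=\{w\in J\mid p\in\tp(r'(w))\}\cup\bigcup_{w\in\partial J}(Y_w\cap wD^*)
\]
is a subset of $U$. By locality and (S2), $r'$ fits $h[p:=Y]$. So $r'$ is
correct for this valuation, which proves $(*)$.
\end{proof}

\begin{lem}\label{lem:complete}
If the scheme for $B$ is complete, then so is the scheme for $\mu p.B$.
\end{lem}
\begin{proof}
We iterate inside $I$ only, and put
\[
U_\alpha=(U\setminus I)\cup\bigcup_{\beta<\alpha}\Phi(U_\beta).
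\]
This is an increasing chain of subsets of $U$. It becomes stationary at a
prefixpoint, so $U_\kappa=U$ for some ordinal $\kappa$. Write $\theta_\alpha$
for $\theta^{U_\alpha}$. By locality, $\theta_\alpha=\theta^U$ on $\partial I$.
For $v\in I$ let
\[
C(v)=\{\alpha\le\kappa\mid
\theta_\alpha(v)\ne\theta_\beta(v)\text{ for all }\beta<\alpha\}.
\]
Then $|C(v)|\le N$. For every $\alpha$, the connected components of
$\{v\in I\mid\alpha\in C(v)\}$ are regions. On each of them we choose a run for
$B$ that is correct for $h[p:=U_\alpha]$. We also choose a run on $I$ that is
correct for $h[p:=U]$.

Let $v\in I$ have parent $u$, where $C(u)=\emptyset$ if $v$ is the root. The
list $r(v)$ has one entry for each $\alpha\in C(u)\cup C(v)$, in increasing
order. For $\alpha\in C(v)$ this entry is the state at $v$ of the run chosen
for $\alpha$, and otherwise it is the type $\theta_\alpha(v)$. It is inherited
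iff $\alpha\in C(u)$. The main entry comes last, is inherited, and is taken
from the run on $I$. We give it the ordinal $\kappa+1$. On $\partial I$ we put
$r=\tp_A^h$.

Conditions (S1)--(S3) hold by construction. For (S4), let $v\in I\cap U_\alpha$,
where $\alpha=\kappa$ in the case of the main entry. There is a least
$\beta<\alpha$ with $v\in\Phi(U_\beta)$. It is the first ordinal with
$B\in\theta_\beta(v)$, and so belongs to $C(v)$.

The bijections $i\mapsto i'$ preserve ordinals. For every child $vd$, whether
in $I$ or in $\partial I$, the value $\pi_{r(v),i}(r(vd))$ is the value at $vd$
of the chosen run from which the $i$-th entry of $r(v)$ comes. This gives (R1)
and (R2). A bad trace of index tokens would give a non-increasing sequence of
ordinals that decreases infinitely often. A bad trace of tokens $(i,z)$ would
give a bad trace in one of the chosen runs. So $r$ is a run, and it is correct
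by the choice of the main entries.
\end{proof}

\begin{thm}\label{thm:scheme}
Every admissible formula of size $n$ has a sound and complete scheme of weight
$2^{O(n^2)}$, which can be computed in time $2^{2^{O(n^2)}}$.
\end{thm}
\begin{proof}
Apply Lemmas~\ref{lem:product}, \ref{lem:sound} and~\ref{lem:complete}. If the
scheme for $B$ has weight $w\ge1$, then the scheme of Definition~\ref{def:fix}
has weight at most $(w+2)(2N+1)+1\le10\cdot2^n\cdot w$. If fixpoints are nested
to depth $d\le n$, the final weight is thus at most $n(n+1)(10\cdot2^n)^d$.
Each step can be carried out by enumerating tuples or lists, in time
exponential in this bound.
\end{proof}

\section{The Satisfiability Game}

We now characterise the existence of a run on a whole tree by a parity game.
Fix the scheme for $A$ from Theorem~\ref{thm:scheme}, and let $w\ge2$ bound its
weight. A nondeterministic B\"uchi automaton with $2|Z|+1$ states recognises
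the sequences of edges that have a suffix carrying a bad trace. We determinise
\cite{Piterman} and complement it. This gives a deterministic parity automaton
$(S,s_0,\delta,\Omega)$ for the sequences without bad traces, with
$2^{O(w\log w)}$ states and $O(w)$ priorities, computable in time
$2^{O(w\log w)}$. As usual, $\exists$ wins an infinite play of a parity game if
the largest priority seen infinitely often is even, and both players have
history-free winning strategies on their winning regions \cite{EJ}.

\begin{defi}
A non-empty set $W\subseteq E[q]$ \emph{supports} $q$ if some $t\in TW$ belongs
to $\sem{\hearts}_W(P_1\cap W,\dots,P_k\cap W)$ for every requirement
$\hearts(P_1,\dots,P_k)$ of $q$, and lies outside this set for every negated
requirement.

The \emph{satisfiability game} has positions $(q,s)\in Q\times S$, of priority
$\Omega(s)$. At $(q,s)$, player $\exists$ chooses a set $W$ that supports $q$,
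and loses if there is none. Then $\forall$ chooses $q'\in W$, and the play
continues at $(q',\delta(s,(q,q')))$. A position $(q,s_0)$ with $A\in\tp(q)$ is
called \emph{initial}.
\end{defi}

\begin{thm}\label{thm:game}
Over every $\Lambda$-structure, an admissible formula $A$ of size $n$ is
satisfiable iff $\exists$ wins the satisfiability game from some initial
position. In this case, $A$ has a model with $2^{2^{O(n^2)}}$ states.
\end{thm}
\begin{proof}
If $A$ is satisfiable, then it holds at the root of a tree model, which carries
a correct run $r$ on $D^*$. Player $\exists$ starts at $(r(\epsilon),s_0)$ and
keeps track of a node $v$ such that $r(v)$ is the current state. She plays
$W=\{r(vd)\mid d\in D\}$. By naturality, $T(d\mapsto r(vd))(t(v))$ witnesses
that $W$ supports $r(v)$. She then passes to a child carrying the state that
$\forall$ chooses. She wins by (R3).

Conversely, fix a history-free winning strategy on the set
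$X\subseteq Q\times S$ of her winning positions, and let $x_0\in X$ be initial.
For $x\in X$, let $W_x\subseteq X$ be the set of positions that can follow $x$
under this strategy. It is in bijection with the supporting set chosen at $x$,
so we have a witness $t_x\in TW_x$. Let $\iota_x:W_x\to X$ be the inclusion,
and put
\[
\gamma(x)=T\iota_x(t_x),\qquad h(p)=\{(q,s)\in X\mid p\in\tp(q)\}.
\]
Choose maps $\rho_x:X\to W_x$ that are the identity on $W_x$. Define a tree
model with $D=X$ by
\[
f(\epsilon)=x_0,\qquad f(vd)=\rho_{f(v)}(d),\qquad t(v)=\gamma(f(v)),
\]
with valuation $f^{-1}\circ h$. Since $T\rho_x(\gamma(x))=t_x$, the map $f$ is
a morphism to $(X,\gamma,h)$, and its first component $r:D^*\to Q$ satisfies
(R2). Every path from the root is a play according to the strategy, so $r$
satisfies (R1) and (R3). The run $r$ fits the valuation and is therefore
correct. Thus $A$ holds at $\epsilon$, and by Lemma~\ref{lem:basic} it holds at
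$x_0$ in $(X,\gamma,h)$. Finally, $|X|\le|Q|\cdot|S|=2^{O(w\log w)}$.
\end{proof}

\section{Complexity}

To solve the game we have to recognise supporting sets. This is the only place
where we need an assumption on the $\Lambda$-structure. It is the assumption
that the strict one-step satisfiability problem of \cite{KPS,HS} is in \Exp.

\begin{defi}
An instance of \emph{one-step satisfiability} consists of a finite set $\Gamma$
of formulas $\hearts(p_1,\dots,p_k)$ or $\neg\hearts(p_1,\dots,p_k)$, with set
of variables $V$, and a set $W\subseteq\Pow(V)$. It asks whether some $t\in TW$
satisfies $\Gamma$ when $p$ is interpreted as $\{u\in W\mid p\in u\}$. A
structure is \emph{one-step tractable} if this is decidable in time
$2^{m^{O(1)}}$, where $m$ is the size of $\Gamma$.
\end{defi}

\begin{exa}
All structures in Example~\ref{exa:logics} are one-step tractable. For Kripke
models, it suffices to test the set of all $u\in W$ that no negated formula
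excludes. For the probabilistic operators, we solve a system of linear
inequalities of exponential size. For the graded operators, we add elements of
$W$ one at a time and search the exponentially many vectors of multiplicities
of the variables, capped just above the largest index. For Presburger
operators, see \cite{KPS}. More generally, an exponentially tractable, sound
and complete set of one-step rules of the kind used in \cite{CKP} implies
one-step tractability \cite{KPS,HS}.
\end{exa}

\begin{thm}\label{thm:upper}
Over a one-step tractable structure, satisfiability of admissible formulas is
in \TwoExp, and so is the problem whether a formula is admissible.
\end{thm}
\begin{proof}
To test whether $W$ supports $q$, introduce a variable for every set $P_i$ in
$\Req(q)$, and map each $q'\in W$ to the set of variables whose sets contain
it. This map has a section on its image. By naturality, we may therefore
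replace $W$ by the image, and obtain an instance of one-step satisfiability in
which $\Gamma$ has size polynomial in $nw$.

Again by naturality, the sets that support $q$ are closed under supersets
within $E[q]$. So $\exists$ can force the successor of $(q,s)$ into a set
$Y\subseteq Q\times S$ iff
$\{q'\in E[q]\mid(q',\delta(s,(q,q')))\in Y\}$ supports $q$. Her winning region
is a nested fixpoint of this predecessor operation, with one fixpoint for each
priority \cite{EJ}. Plain iteration computes it with
$(|Q|\cdot|S|+2)^{O(w)}$ tests. The total time is
$2^{(nw)^{O(1)}}=2^{2^{O(n^2)}}$, and Theorem~\ref{thm:game} gives the first
claim. For the second, test the fixpoint subformulas from the inside out, using
Lemma~\ref{lem:basic}(3).
\end{proof}

We turn to lower bounds, first over Kripke models. The iteration of a fixpoint
can evaluate a single occurrence of a subformula for both truth values of a
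variable $x$. The difficulty is to keep the body monotone, whatever that
subformula is. Fix a variable $a$. For an admissible formula $C$, a variable
$x\ne a$ and a fresh variable $p$, put $\hat x=\AG(a\to p)$ and
\[
\forall x.C=\AG\mu p.\Bigl((a\land\EF\hat x)\lor
\bigl((a\lor\hat x)\land\AG C[x:=\hat x]\bigr)\Bigr).
\]
We write $\exists x.C$ for $\neg\forall x.\neg C$. Expanding these
abbreviations, even when they are nested, adds a constant number of symbols per
quantifier and per occurrence of a quantified variable. A Kripke model is
\emph{proper} if it is strongly connected and $a$ holds at some but not all of
its states.

\begin{lem}\label{lem:quant}
The formula $\forall x.C$ is admissible. In proper models it is equivalent to
$\AG C[x:=\bot]\land\AG C[x:=\top]$.
\end{lem}
\begin{proof}
Write $C_0=\AG C[x:=\bot]$ and $C_1=\AG C[x:=\top]$. We claim that in every
model the body of $\mu p$ is equivalent to
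\[
(a\land\EF\hat x)\lor(a\land C_0)\lor(\hat x\land C_1).
\]
By Lemma~\ref{lem:basic}(2), truth at a state $v$ depends only on the states
reachable from $v$. If $\hat x$ holds at $v$, then it holds at all these
states, and both formulas reduce at $v$ to $a\lor C_1$. If $\EF\hat x$ fails at
$v$, then $\hat x$ fails at all these states, and both reduce to $a\land C_0$.
In the remaining case, both reduce to $a$. This proves the claim. As $p$ does
not occur in $C_0$ or $C_1$, the body is monotone in $p$.

In a proper model, each of $\hat x$, $C_0$ and $C_1$ holds everywhere or
nowhere. If $C_0$ fails, the least fixpoint is empty. Otherwise the iteration
reaches $h(a)$, then $h(a)\cup\sem{C_1}_h$, and stops. This is the whole model
iff $C_1$ holds.
\end{proof}

\begin{cor}
Model checking admissible formulas over finite Kripke models is
\textsc{Pspace}-complete. Hardness holds for a fixed model with two states.
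\end{cor}
\begin{proof}
On a proper two-state model, Lemma~\ref{lem:quant} evaluates quantified Boolean
formulas. Conversely, nested fixpoint iteration stores only a constant number
of sets of states per subformula.
\end{proof}

A \emph{bottom component} of a finite Kripke model is a strongly connected
component that no edge leaves. One is reachable from every state, and
restriction to it preserves truth. By Theorem~\ref{thm:game}, a satisfiable
admissible formula $\AG C$ therefore holds throughout some finite strongly
connected model. We combine this with an encoding of computations in the style
of \cite{VS}.

\begin{thm}\label{thm:hard}
For the modal, the graded and the probabilistic $\mu$-calculus, both
admissibility and satisfiability of admissible formulas are \TwoExp-complete.
In each case there are satisfiable admissible formulas of size polynomial in
$n$ whose models all have $2^{2^{\Omega(n)}}$ states.
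\end{thm}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. We prove the lower bounds for
Kripke models first.

Every problem in \TwoExp{} is decided by an alternating machine in exponential
space \cite{CKS}. We may assume the following, where $n\ge2$ is polynomial in
the length of the input. All computation paths are finite. Configurations are
words of length $2^n$ over a fixed alphabet $\Sigma$, begin and end with a
padding symbol, and contain exactly one letter that records the head and the
control state. A non-halting configuration has successors numbered $0$ and $1$.
The letter at an inner position $j$ of successor $d$ is $g_d(u,v,w)$, where
$u,v,w$ are the old letters at $j-1,j,j+1$.

Propositional variables give every state an $n$-bit \emph{address}, a letter,
and a \emph{tag}. The tag consists of two bits $\mathit{init}$ and $d$ and a
control state. Let $a$ be the lowest address bit. A fixpoint-free formula
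$\mathit{Loc}$ of polynomial size says the following.
\begin{itemize}
\item There is a successor. All successors have the next address modulo $2^n$,
and they have the current tag unless the current address is the last one.
\item The first and the last address carry the padding symbol. If
$\mathit{init}$ holds, the letter is that of the initial configuration at the
current address.
\item The control state in the tag is not rejecting, and agrees with the letter
if the letter records a control state.
\item At the last address, a successor satisfies $\mathit{init}$ iff the
current control state is accepting. If this state is universal, both values of
$d$ occur among the successors.
\end{itemize}
Let $\mathit{at}$ say that the address bits equal $x_1,\dots,x_n$, and let
$\mathit{inner}$ say that the address is at most $2^n-3$. Put
\begin{align*}
\mathit{Next}_{uvw}&=\nu z.\bigl((\mathit{at}\to
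\Box(\mathit{init}\lor g_d(u,v,w)))\land(\neg\mathit{at}\to\Box z)\bigr),\\
\mathit{Step}&=\bigwedge_{u,v,w\in\Sigma}\Bigl((\mathit{at}\land\mathit{inner}
\land u)\to\Box\bigl(v\to\Box(w\to\mathit{Next}_{uvw})\bigr)\Bigr),\\
K&=\AG(\mathit{Loc}\land\EF\mathit{init}\land
\forall x_1\dots\forall x_n.\mathit{Step}).
\end{align*}
Here $g_d(u,v,w)$ abbreviates a case distinction on the bit $d$. The formula
$K$ is admissible and can be computed in polynomial time.

Call a path that runs once from the first to the last address a \emph{block}.
If the machine accepts, take a finite accepting computation tree, replace each
node by a block, and link the leaves back to the root. Only the root block gets
$\mathit{init}$. This model is proper, and satisfies $K$ by
Lemma~\ref{lem:quant}.

Conversely, if $K$ is satisfiable, it holds throughout a finite strongly
connected model. All addresses occur, so the model is proper. By
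Lemma~\ref{lem:quant}, $\mathit{Step}$ holds everywhere for every constant
value of $x_1,\dots,x_n$. Hence, if a block spells a non-halting configuration,
every block that follows it spells the successor selected by its own bit $d$.
By induction on the height of the computation tree, every reachable
configuration spelled by a block leads to acceptance. Some state satisfies
$\mathit{init}$, and by strong connectivity it lies on a block. This block
spells the initial configuration, so the machine accepts.

For fresh $p$, the formula $\mu p.(K\land\neg p)$ is admissible iff $K$ is
unsatisfiable. So admissibility is hard as well.

For the size of models, use a deterministic machine that counts in binary
through $2^{\Omega(2^n)}$ distinct configurations $c_0,\dots,c_\ell$ and then
accepts. A bottom component that satisfies $K$ contains consecutive blocks
spelling $c_0,\dots,c_\ell$. If blocks $i$ and $j$ started in the same state,
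with $1\le i<j$, then block $j$ would follow block $i-1$, and $c_j=c_i$. So
there are at least $\ell$ states.

Finally, read $\Diamond$ as ``in more than $0$ successors'' or as ``with
positive probability''. Truth sets in a multigraph or a Markov chain are then
those in its underlying Kripke model, so $K$ remains admissible. Every finite
Kripke model in which all states have successors arises in this way. All three
lower bounds therefore carry over.
\end{proof}

\section{Succinctness}

In this section all models are Kripke models. We represent positive formulas as
graphs. A \emph{parity formula} is a finite graph with an initial vertex, in
which every vertex has a priority and a label. The label is a literal or a
constant (no successor), $\land$ or $\lor$ (one or two successors), or
$\Diamond$ or $\Box$ (one successor). Truth is defined by the usual model
checking game on pairs of a vertex and a state. Positive formulas, guarded or
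not, and parity formulas can be translated into each other so that the size of
the Fischer--Ladner closure and the number of vertices are linearly related
\cite{KMV}. In particular, a lower bound for parity formulas also bounds the
length of positive formulas.

\begin{thm}\label{thm:translate}
Over Kripke models, every admissible formula $A$ of size $n$ is equivalent to a
parity formula with $2^{2^{O(n^2)}}$ vertices.
\end{thm}
\begin{proof}
For $q\in Q$, let $W_q$ arise from $E[q]$ by removing all sets $P$ with
$\neg\Diamond(P)\in\Req(q)$. Let $\mathit{lit}(q)$ be the conjunction of
literals that $\tp(q)$ prescribes for the free variables of $A$. We take a
vertex of priority $\Omega(s)$ for each $(q,s)\in Q\times S$, and let it stand
for
\[
\mathit{lit}(q)\land\Box\langle W_q\rangle\land
\bigwedge_{\Diamond(P)\in\Req(q)}\Diamond\langle P\cap W_q\rangle,
\qquad\text{where }
\langle W\rangle=\bigvee_{q'\in W}(q',\delta(s,(q,q'))).
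\]
Auxiliary vertices have priority $0$. The initial vertex is the disjunction of
the initial positions. The size is as claimed. If $A$ holds at a state, then
$\exists$ wins the model checking game there by following a correct run on the
unravelling.

Conversely, fix a history-free winning strategy at a state $x_0$ of
$(X,\gamma,h)$. Put $D=X\times Q$, $f(\epsilon)=x_0$ and $f(v(y,q'))=y$. We
define $t$ and a region $I$ whose nodes carry pairs $(q,s)$. The root carries
the initial position that the strategy chooses. If $v\in I$ carries $(q,s)$,
let $t(v)$ consist of those $(y,q')$ for which the strategy allows a play from
$((q,s),f(v))$ to $((q',s'),y)$ in one round, where $s'=\delta(s,(q,q'))$.
Exactly these children of $v$ belong to $I$, and they carry $(q',s')$. For
$v\notin I$ put $t(v)=\gamma(f(v))\times Q$.

The box conjunct ensures that $t(v)$ always projects onto $\gamma(f(v))$. So
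$f$ is a morphism, for the valuation $f^{-1}\circ h$. Label $I$ with the first
components $q$, and $\partial I$ with the true types. No boundary node is a
successor of its parent in the Kripke sense, so the displayed formula gives
(R1) and (R2). As the strategy is winning, (R3) holds too. The run fits the
valuation because of the conjuncts $\mathit{lit}(q)$. By soundness, $A$ holds
at the root and hence at $x_0$.
\end{proof}

For the lower bound, we need a monotone Boolean function that is easy with
negation and hard without it. Let $m$ be a power of two and $N=2m^3=2^n$. A
vector $z\in\{0,1\}^N$ selects a set of equations $v_i+v_j+v_k=b$ in $m$
unknowns over the two-element field. Let $f(z)=1$ iff this set has no solution.
The function $f$ is monotone, and we use two facts about it.
\begin{itemize}
\item[(F1)] Monotone circuits for $f$ have size $2^{N^{\Omega(1)}}$
\cite{GKRS}.
\item[(F2)] The function $f$ is computable in deterministic space
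$O(\log^2N)$. Indeed, matrix rank over a finite field is in uniform
$\mathrm{NC}^2$ \cite{Mulmuley}, and depth can be simulated by space
\cite{Borodin}.
\end{itemize}
States again carry $n$-bit addresses, with lowest bit $a$. The
\emph{$z$-cycle} is the cycle with addresses $0,\dots,N-1$ in which a variable
$e$ holds at address $i$ iff $z_i=1$.

\begin{lem}\label{lem:gate}
There is an admissible formula $C_n$ of size polynomial in $n$ that is monotone
in $e$, and that holds at a state of the $z$-cycle iff $f(z)=1$.
\end{lem}
\begin{proof}
Configurations of the machine in (F2) have $O(n^2)$ bits. Its step relation is
given by a propositional formula of polynomial size with an additional atom
$\mathit{bit}(y_1,\dots,y_n)$ for the input bit at position $y$. Repeated
squaring of the step relation, as in \cite{SM}, gives a quantified Boolean
formula of polynomial size, with such atoms, whose value is $f(z)$. Replace its
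quantifiers by those of Lemma~\ref{lem:quant}, and $\mathit{bit}(y)$ by
$\EF(e\land\text{``the address is $y$''})$. The resulting formula $C$ is
admissible. In a proper model it has the constant value $f(z)$, where $z_i=1$
iff $e$ holds at some state with address $i$.

Put $C_n=\EF\AG(\EF a\land\EF\neg a\land C)$. In a finite model, $C_n$ holds at
a state iff some bottom component reachable from it is proper and satisfies
$C$. This gives the claim about cycles. Since $f$ is monotone, it also shows
that $C_n[e:=e\land e']\land\neg C_n$ has no finite model. By
Theorem~\ref{thm:game} this formula is unsatisfiable, so $C_n$ is monotone in
$e$.
\end{proof}

We now use $f$ recursively. Let $c$, $g$ and $u$ be fresh variables. In $C_n$,
first replace every $\Diamond B$ by $\Diamond(c\land B)$. This has the effect
of deleting all edges into states where $c$ fails, and so preserves
admissibility and monotonicity in $e$. Then substitute
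$\Diamond(\neg c\land u)$ for $e$, and call the result $D_n$. It is monotone in
$u$, so
\[
H_n=\mu u.(g\lor\Box\Diamond D_n)
\]
is admissible, and its size is polynomial in $n$.

A parity formula for $H_n$ may contain vertices for $\neg H_n$, and use them to
evaluate $f$ with negations. We will show that it cannot do so forever. What we
extract from it is a parity game, which the next lemma converts into a circuit.

\begin{lem}\label{lem:circuit}
Consider a parity game with at most $\ell$ positions and priorities at most
$\ell$. Suppose that each dead end is labelled with a constant or a Boolean
variable, and is won by $\exists$ iff its label has value $1$. The function
that says whether $\exists$ wins from a given position has monotone circuits of
size $\ell^{O(\log\ell)}$.
\end{lem}
\begin{proof}
Call a graph with priorities even (odd) if the largest priority on every cycle
is even (odd). By \cite{CJKLS}, in the formulation of \cite{CDFJLP}, there is a
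deterministic safety automaton with $\ell^{O(\log\ell)}$ states that accepts
the priority sequences of all infinite paths in even graphs with at most $\ell$
vertices, and rejects those in odd graphs of this size. In the product of the
game with this automaton, let $\exists$ lose iff the automaton rejects or a
dead end of value $0$ is reached. A history-free winning strategy of either
player in the original game also wins the product. (For $\exists$, regard her
dead ends as loops of even priority.) Her winning region in the product is the
greatest solution of a system of monotone Boolean equations, with one equation
per position. Unrolling its iteration gives the circuit.
\end{proof}

\begin{thm}\label{thm:succinct}
Every parity formula that is equivalent to $H_n$ over Kripke models has
$2^{2^{\Omega(n)}}$ vertices.
\end{thm}
\begin{proof}
Fix such a parity formula, with $s$ vertices and, without loss of generality,
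priorities at most $s+1$. Throughout, $x$ ranges over $f^{-1}(1)$ and $y$ over
$f^{-1}(0)$.

\emph{The model.} There is a state $\yes_{-1}$ without successors, at which
only $g$ holds. For every $k\ge0$ and $z\in\{0,1\}^N$ there is a cycle of states
$(k,z,i)$, $0\le i<N$, at which only $c$ and the bits of the address $i$ hold.
Each of these states has one further successor, its \emph{exit}:
\[
(k,x,i)\to\begin{cases}\yes_{k-1}&\text{if }x_i=1,\\ \no_k&\text{if }x_i=0,
\end{cases}
\qquad
(k,y,i)\to\begin{cases}\yes_k&\text{if }y_i=1,\\ \no_k&\text{if }y_i=0.
\end{cases}
\]
The remaining states, for $k\ge0$, satisfy no variable and have the following
successors.
\begin{center}
\begin{tabular}{|l|l|}\hline
State & Successors\\ \hline
$\none_k$ & all $(j,y,0)$ with $j\le k$\\
$\one_k(x)$ & those of $\none_k$, and $(k,x,0)$\\
$\yes_k$ & all $\one_j(x)$ with $j\le k$\\
$\no_k$ & those of $\yes_k$, and $\none_k$\\ \hline
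\end{tabular}
\end{center}
On a cycle, $D_n$ evaluates $f$ at the vector that records which exits satisfy
$u$. By induction on $k$, every $\yes_k$ satisfies $H_n$. The complement of
$\{\no_k\mid k\ge0\}$ is a prefixpoint of the body of $H_n$, so no $\no_k$
satisfies $H_n$.

\emph{Conflicts.} Fix history-free winning strategies $\sigma$ for $\exists$
and $\tau$ for $\forall$ in the model checking game. A \emph{conflict} is a
triple $(\varphi,v,w)$ such that the vertex $\varphi$ is true at $v$ and false
at $w$. At a Boolean vertex we can pass to a new conflict $(\varphi',v,w)$, by
following $\sigma$ at $v$ for a disjunction and $\tau$ at $w$ for a
conjunction. This cannot go on forever, since both players would win the same
sequence of priorities. If $v$ and $w$ satisfy the same variables, it therefore
ends at a modal vertex.

The successor sets of $\yes_0,\yes_1,\dots$ increase, so each modal vertex
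changes its truth value at most once along this sequence. Fix $k\ge1$ such that
$\yes_{k-1}$ and $\yes_k$ agree on all modal vertices. By the previous
paragraph, they agree on all vertices.

Call a conflict \emph{central} if its two states are $\yes_k$ and $\no_k$, in
either order. The initial vertex gives one. For central conflicts, write
$(\varphi,v,w)\leadsto(\varphi',v',w')$ if there are a play from $(\varphi,v)$
to $(\varphi',v')$ according to $\sigma$ and a play from $(\varphi,w)$ to
$(\varphi',w')$ according to $\tau$, both of positive length and with the same
largest priority. An infinite $\leadsto$-sequence would give two infinite
plays, won by different players, with the same largest recurring priority. So
some central conflict has no $\leadsto$-successor. Dualising the parity formula
exchanges the players and reverses all conflicts, and we make no further use of
its equivalence with $H_n$. We may thus assume that this conflict is
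$(\varphi_0,\yes_k,\no_k)$.

\emph{Entering the cycles.} Follow this conflict to a modal vertex. Every
successor of $\yes_k$ is a successor of $\no_k$, so that vertex is a box, and
$\tau$ moves to $\none_k$. In the other play we let $\forall$ move to
$\one_k(x)$, for an arbitrary $x$. Follow the new conflict to a modal vertex.
By the dual argument it is a diamond, and $\sigma$ moves to $(k,x,0)$. In the
other play we let $\exists$ move to $(k,y,0)$, for an arbitrary $y$. Both plays
have visited the same vertices, and they arrive at a conflict
$(\varphi_x,(k,x,0),(k,y,0))$ in which $\varphi_x$ does not depend on $y$.

\emph{The games.} Fix a vertex $\varphi$ such that
$X_\varphi=\{x\mid\varphi_x=\varphi\}$ is non-empty. Let $G_\varphi$ be the
model checking game on a cycle, started at vertex $\varphi$ and address $0$,
and stopped when an exit is taken. We let its positions also record the largest
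priority seen so far. Thus $G_\varphi$ has \emph{exit positions} $(\psi,i,b)$,
consisting of the vertex reached, the address at which the cycle was left, and
the largest priority. Since all cycles look alike up to their exits,
$G_\varphi$ does not depend on the cycle. It has $O(s^2N)$ positions.

For $x\in X_\varphi$, the strategy $\sigma$ on the cycle of $(k,x,0)$ gives a
strategy for $\exists$ in $G_\varphi$ that wins all plays that do not exit. Let
$R_x$ be the set of exit positions reachable under it. In the same way, $\tau$
gives a strategy for $\forall$ and a set $R'_y$, for every $y$. We claim that
\begin{equation}\label{eq:exit}
(\psi,i,b)\in R_x\cap R'_y\quad\text{implies}\quad x_i=1\text{ and }y_i=0.
\end{equation}
Indeed, $\psi$ is true at the exit of $(k,x,i)$ and false at the exit of
$(k,y,i)$. If $x_i=y_i=0$, these exits coincide. If $x_i=y_i=1$, they are
$\yes_{k-1}$ and $\yes_k$, which agree on $\psi$. If $x_i=0$ and $y_i=1$, then
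$(\varphi_0,\yes_k,\no_k)\leadsto(\psi,\no_k,\yes_k)$, because both plays in
$G_\varphi$ have largest priority $b$. All three cases are impossible, which
proves \eqref{eq:exit}.

Label an exit position $(\psi,i,b)$ with $0$ if it lies in no $R_x$ with
$x\in X_\varphi$. Otherwise label it with $1$ if it lies in no $R'_y$, and with
the variable $z_i$ if it lies in some $R'_y$. By \eqref{eq:exit}, for
$z=x\in X_\varphi$ all positions in $R_x$ have value $1$, and for $z=y$ all
positions in $R'_y$ have value $0$. So $\exists$ wins $G_\varphi$ on every
input in $X_\varphi$, and loses it on every input in $f^{-1}(0)$.

It follows that $f$ is the disjunction of the functions defined by at most $s$
games $G_\varphi$. By Lemma~\ref{lem:circuit}, $f$ has monotone circuits of
size $2^{O(\log^2(sN))}$. By (F1), $\log(sN)\ge N^{\Omega(1)}$, and the theorem
follows from $N=2^n$.
\end{proof}

\section{Conclusions}

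We have replaced the two syntactic conditions of the coalgebraic
$\mu$-calculus, monotone operators and positive variables, by the condition
that fixpoint bodies are monotone in all models. The resulting logic
\begin{itemize}
\item has the doubly exponential model property over every structure;
\item has a syntax and a satisfiability problem that are decidable in \TwoExp{}
over every one-step tractable structure, and this is optimal in the modal,
graded and probabilistic cases;
\item is doubly exponentially more succinct than the modal $\mu$-calculus over
Kripke models, and no more than that in terms of closure size.
\end{itemize}
The upper bounds come from the fact that a node has only exponentially many
types during a fixpoint iteration, even when the truth values of subformulas
oscillate.

Some questions remain. Our upper and lower bounds match in the number of
exponentials, but not in the polynomial at the top. The hardness proof nests an
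unbounded number of non-positive fixpoints, and we have not determined the
complexity when this number is fixed. It also uses a normal modality, and so
gives no lower bound over monotone neighbourhood frames.

\end{document}
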